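# Minimax Rates for Discrete Flow Matching with Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove sharp statistical guarantees for Discrete Flow Matching (DFM) on sequences of length $d$ over $M$ tokens. For Transformers of feature dimension $d_0$ trained on $n$ samples with the squared loss, Su et al. (2025) bound the total variation error by $M^{7d_0}(\log n/n)^{1/(9Md_0)}$. With the same loss, we obtain the minimax rate $\frac12\sqrt{M^d/n}+1/n$. Our main result then replaces $M^d$ by the number of parameters of the data distribution. With the entropy Bregman divergence, empirical risk minimization over Transformers with one attention layer learns any bounded-order graphical model with $k\ge dM$ parameters at rate $\sqrt{k/n}$, up to a logarithmic factor. The graph is arbitrary and unknown, and hidden variables are allowed. We prove a matching lower bound, and we give polynomial-size networks when inference is tractable. The rates follow from an oracle inequality with no factor of $d$ or $M$. We show that no such inequality holds for the squared loss.

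**Keywords:** Discrete Flow Matching, Minimax Rates, Graphical Models, Transformer

## 1 Introduction

We determine how many samples Discrete Flow Matching (DFM) needs, jointly in the sequence length $d$, the vocabulary size $M$ and the structure of the data. DFM (Campbell et al., 2024; Gat et al., 2024) fits the jump rates of a Markov chain that carries noise to data. Su et al. (2025, Theorem 5.2) give an end-to-end guarantee for its Transformer implementation:

$$\mathbb E\,\mathrm{TV}(P,\hat P)\lesssim M^{7d_0}(\log n/n)^{1/(9Md_0)}.$$

They ask whether the polynomial dependence on $M$ is unavoidable.

Later work improves this in two directions. Without structure, Li et al. (2026) reach $n^{-1/2}$ up to logarithms for positive targets, and Yoon and Chakraborty (2026) prove that uniform diffusion is minimax optimal in terms of an effective support size. These bounds remain exponential in $d$ even for a typical Markov chain. With structure, Wu and Cai (2026) treat mixtures of hidden Markov trees, and Kumar and Deb (2026) treat Markov random fields. The first sample bound exceeds the parameter count by at least a factor $d$. The second is optimal in $n$ and $M$, but carries a polynomial in $d$ and in a bound $\varrho$ on neighboring probability ratios.

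We close these gaps. The table lists total variation bounds, omits logarithms, and converts KL bounds by Pinsker's inequality.

| Setting | Earlier bound | This paper |
|---|---|---|
| Any law, Transformer, squared loss | $M^{7d_0}n^{-1/(9Md_0)}$ (Su et al.) | $\sqrt{M^d/n}$ |
| Markov random fields of fixed order $r$ | $\mathrm{poly}(d,\varrho)\sqrt{M^r/n}$ (Kumar and Deb) | $\sqrt{d^rM^r/n}$ |
| Mixtures of $R$ hidden Markov trees with $J$ states | $\sqrt{d\,R[dJ(J+M)+J^3]/n}$ (Wu and Cai) | $\sqrt{RdJ(J+M)/n}$ |
| Fixed order, any graph, hidden variables, $k\ge dM$ parameters | none known to us for DFM or diffusion | $\sqrt{k/n}$ |

**Contributions.**

- **A Dimension-Free Oracle Inequality.** For any model class, the entropy loss gives error at most $\sqrt{\mathrm{KL}+2\Delta/n}+2/n$, where KL is the misspecification and $\Delta$ is a log covering number (Theorem 5.2). The target need not be positive, smooth or mixing.
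- **Approximation at the Parameter Count.** One attention layer computes the posterior of a bounded-order graphical model with $O(k+dM)$ nonzero weights (Theorem 4.1). This network uses exponentially many tokens. A second construction has polynomial size for tractable families (Theorem 4.2).
- **Matching Upper and Lower Bounds.** Theorem 5.3 gives the rates in the table. Theorem 5.4 shows that they are optimal, assuming $J,R\le M$ for the tree mixtures.
- **The Price of the Squared Loss.** The squared loss also avoids exponential dependence on $d$ (Theorem 5.1). However, it can lose a factor $\sqrt{dM}$ on a class of two models (Theorem 5.5).

**Organization.** Section 2 fixes the setting. Sections 3, 4 and 5 treat intrinsic, approximation and estimation errors. Section 6 discusses limitations. Appendix A credits the techniques we use, and Appendices B–F contain the proofs.

**Notation.** We write $e_a$ for a standard basis vector and $o(y)=(e_{y^1},\dots,e_{y^d})\in\{0,1\}^{dM}$. The symbol $\lesssim$ hides absolute constants. Throughout, $n,M\ge2$, and $Y_1,\dots,Y_n$ are i.i.d. from an arbitrary law $P$ on $[M]^d$.

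## 2 Preliminaries

**Mixture Paths.** Let $\mu$ be a law on $\{0\}\cup[M]$, where $0$ is the mask token. This covers uniform and mask sources. States lie in $([M]\cup\operatorname{supp}\mu)^d$. Let $\kappa$ be a $C^1$ schedule with $\kappa_0=0$, $\kappa_1=1$ and $\dot\kappa>0$ on $(0,1)$. For a law $Q$ on $[M]^d$, set

$$q_t(c|z)=\kappa_t\mathbf 1\{c=z\}+(1-\kappa_t)\mu(c),\quad q_t(x|y)=\prod_iq_t(x^i|y^i),\quad Q_t=\sum_yQ(y)q_t(\cdot|y).$$

We clip time to $[t_0,T]$, where $\kappa_{t_0}=1-\kappa_T=\delta$, and fix

$$\delta=(ndM)^{-3},\quad \lambda_t=\frac{\dot\kappa_t}{1-\kappa_t},\quad\bar\lambda=\max_{[t_0,T]}\lambda_t,\quad\xi=(ndM\bar\lambda)^{-4},\quad\varepsilon=\frac{\xi}{2M}.$$

All our bounds include the clipping error. The schedule $\kappa_t=(1-\delta^{2t})/(1-\delta^2)$ has $\bar\lambda\lesssim\log(ndM)$.

**Factorized Velocities.** For $a\ne c$ and $\mu(c)>0$, we consider two conditional rates for a jump from $c$ to $a$:

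$$\text{standard: } v_t(a,c|z)=\lambda_t\mathbf 1\{a=z\},\qquad\text{reversal: } v_t(a,c|z)=\frac{\dot\kappa_t}{\kappa_t}\mu(c)\frac{q_t(a|z)}{q_t(c|z)}.$$

Both are set to zero if $\mu(c)=0$. They generate the same path, and they coincide for the mask source. For the uniform source, the second gives uniform diffusion.

Call coordinate $i$ of $x$ *active* if $\mu(x^i)>0$. A *model* $f$ assigns to each active coordinate a probability vector $f^i(x,t)$ on $[M]$, piecewise continuous in $t$. Its chain changes $x^i$ to $a$ at rate

$$u_t^{f,i}(a,x)=\sum_zf^i_z(x,t)\,v_t(a,x^i|z).$$

The model $f^Q$ is the posterior law of $Y^i$ given $X=x$, where $Y\sim Q$ and $X\sim q_t(\cdot|Y)$. We take it uniform if $Q_t(x)=0$. We write $f\succeq g$ if $f\ge(1-\xi)g$ entrywise.

The generated law $P_f$ is the law at time $T$ of the chain started at $t_0$ from the product law $\nu=\mathrm{Unif}_{t_0}$. Starting from $\mu^{\otimes d}$ instead changes it by at most $d\delta$ in total variation. By Lemma C.1, uniformization (Chen and Ying, 2024) samples $P_f$ exactly with at most $6d\log(ndM)$ network evaluations on average.

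**Training Losses.** Let $X\sim q_t(\cdot|y)$, and let sums over $i$ run over the active coordinates of $X$. We pair the standard velocity with the *squared loss* of Su et al., summed over coordinates:

$$\ell_2(y;f)=\int_{t_0}^T\lambda_t^2\,\mathbb E\sum_i\|e_{y^i}-f^i(X,t)\|_2^2\,dt.$$

We pair the reversal velocity with the *entropy loss*, which uses the Bregman divergence $D(v,w)=v\log(v/w)-v+w$:

$$\ell_{\rm ent}(y;f)=\int_{t_0}^T\mathbb E\sum_i\sum_{a\ne X^i}D\big(v_t(a,X^i|y^i),u_t^{f,i}(a,X)\big)\,dt.$$

This is the usual weighted cross-entropy for the mask source, and the denoising score entropy (Lou et al., 2024) for the uniform source.

**Transformers.** We use the softmax attention and ReLU layers of Su et al., recalled in Appendix B, with different frozen input and output layers. The input $\phi\in[0,b]^{dM}$ is the one-hot code of $x$, scaled by a log signal-to-noise ratio clipped at level $b$:

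$$\phi_{i,a}(x,t)=\mathbf 1\{x^i=a\}\min\{\beta_t(a),b\},\qquad\beta_t(a)=\log\Big(1+\frac{\kappa_t}{(1-\kappa_t)\mu(a)}\Big)\in(0,\infty].$$

A raw output $O\in\mathbb R^{dM}$ defines a positive model by

$$f^i_a\propto\min\{\max\{O_{i,a},0\},1\}+\varepsilon.\tag{2.1}$$

## 3 Error Bounds for Discrete Flow Matching

We first relate each loss to the generated law. Define the velocity risk

$$\mathcal R_P(f)=\int_{t_0}^T\lambda_t^2\,\mathbb E_{X\sim P_t}\sum_i\|f^i(X,t)-f^{P,i}(X,t)\|_2^2\,dt=\mathbb E_P[\ell_2(Y;f)-\ell_2(Y;f^P)].$$

**Theorem 3.1 (Intrinsic Error Bounds).**

(i) With the standard velocity, every model satisfies
$$\mathrm{TV}(P,P_f)\le\tfrac12\sqrt{dM\,\mathcal R_P(f)}+2d\delta.$$

(ii) With the reversal velocity, for every $y$, every positive model $f$ and every $Q$ of full support,
$$\mathrm{KL}(q_T(\cdot|y)\|P_f)\le\ell_{\rm ent}(y;f)+d\delta\log M,\qquad\ell_{\rm ent}(y;f^Q)\le\mathrm{KL}(q_T(\cdot|y)\|Q_T).$$

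*Proof.* See Appendix C. ∎

**Remark 3.1 (Comparison with Earlier Bounds).** Part (i) has no exponential factor in the velocity bound, unlike Theorem 3.1 of Su et al. Li et al. (2026, Lemma 6) prove a similar estimate. Part (ii) is the known variational bound and its tightness, which we reprove for our sources. We use it separately at each data point. This avoids Bernstein's inequality for a loss whose range is of order $d$.

**Roadmap.** Section 4 finds networks of low complexity with $f\succeq f^Q$. Theorems 5.1 and 5.2 turn any such approximation into a rate. Theorem 5.3 combines the two steps.

## 4 Approximation Error for Discrete Flow Matching

Up to clipping, the posterior is the mean of an exponential tilt of $Q$:

$$G^Q(\phi)=\frac{\sum_yQ(y)e^{\langle\phi,o(y)\rangle}o(y)}{\sum_yQ(y)e^{\langle\phi,o(y)\rangle}}.$$

We compute this map directly, so no continuous extension of the velocity is needed.

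### 4.1 Graphical Models with One Attention Layer

**Definition 4.1 (Graphical Models with Hidden Variables).** Let $\mathcal Z=\prod_l[J_l]$, possibly with no factors. A *pattern of order $r$* is the indicator that between $1$ and $r$ specified coordinates of $(y,z)\in[M]^d\times\mathcal Z$ take specified values. For $B\ge1$, the class $\mathcal G(k,r,B,\mathcal Z)$ consists of all laws

$$Q(y)\propto\sum_{z\in\mathcal Z}\exp\Big(\sum_{j=1}^k\theta_j\psi_j(y,z)\Big),\qquad|\theta_j|\le B,$$

where the $\psi_j$ are arbitrary patterns of order $r$.

**Definition 4.2 (Transformer Class).** The class $\mathcal T(k,r,B,\mathcal Z)$ has feature dimension $d_0=3dM+\sum_lJ_l+2$ and clipping level $b=d\log M+2kB+\log(3/\varepsilon)$.

- Token positions are indexed by $[M]^d\times\mathcal Z$. Each token holds a copy of $\phi$, the one-hot digits of its position, a constant $1$, and $dM+1$ zeros.
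- The network applies a feed-forward layer of width $k$, then one attention head. The last $dM$ entries of the first token form $O$.
- At most $S=k(r+2)+4dM+2$ of the real weights and biases are nonzero, each of magnitude at most $\max\{B,r\}$.

This class does not depend on the patterns. Write $L=\log(ndM\bar\lambda\,krBd_0)$.

**Theorem 4.1 (Approximation of Graphical Models).** For every $Q\in\mathcal G(k,r,B,\mathcal Z)$, some $f\in\mathcal T(k,r,B,\mathcal Z)$ satisfies $f\succeq f^Q$.

### 4.2 Polynomial-Size Networks for Tractable Families

Now let the input layer supply the binary digits of $\phi$, rounded down to multiples of a fixed power of two in $[\varepsilon/(12d),\varepsilon/(6d)]$. Fix a universal Turing machine. For $K\ge1$, let $\mathcal C(K,\tau,b)$ be the set of laws $Q$ with two properties. First, $\min_yQ(y)\ge3e^{-b}/\varepsilon$. Second, some program of at most $K$ bits computes $G^Q$ at every rounded input within $\tau$ steps, to entrywise accuracy $\varepsilon/3$. The output is written in binary with $\lceil\log_2(12/\varepsilon)\rceil$ fractional digits.

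**Theorem 4.2 (Approximation of Tractable Laws).** There is a Transformer of size polynomial in $\tau,K,d,M,\log(b/\varepsilon)$ with frozen layers and $K+1$ trainable bits in its positional encoding, such that the resulting class $\mathcal U(K,\tau,b)$ contains some $f\succeq f^Q$ for every $Q\in\mathcal C(K,\tau,b)$.

*Proof of Theorems 4.1 and 4.2.* See Appendix D. ∎

## 5 Velocity and Distribution Estimations

Let $\mathcal F$ be a class of positive models. A function $\Delta:\mathcal F\to[0,\infty)$ is a *complexity* if there are a countable set $\mathcal F_0$ of positive models and numbers $\Delta_0(g)$ such that:

- $\sum_{g\in\mathcal F_0}e^{-\Delta_0(g)}\le1$;
- each $f\in\mathcal F$ has a *representative* $g\in\mathcal F_0$ with $f\succeq g$, $g\succeq f$ and $\Delta_0(g)\le\Delta(f)$.

Let $\gamma=1$ for the entropy loss and $\gamma=d\bar\lambda^2$ for the squared loss. We study

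$$\hat f\in\arg\min_{f\in\mathcal F}\ \frac1n\sum_{j=1}^n\ell(Y_j;f)+\frac{2\gamma\Delta(f)}n.\tag{5.1}$$

A log covering number is a constant complexity, and then (5.1) is plain empirical risk minimization. Define

$$I_n(P)=\inf\Big\{\mathrm{KL}(P\|Q)+\frac{2\Delta(f)}n:\ Q\text{ has full support},\ f\in\mathcal F,\ f\succeq f^Q\Big\}.$$

### 5.1 Velocity Estimation

**Theorem 5.1 (Squared Loss).** For every $P$,

$$\mathbb E\,\mathcal R_P(\hat f)\le4d\bar\lambda^2I_n(P)+n^{-2},\qquad\mathbb E\,\mathrm{TV}(P,P_{\hat f})\le d\bar\lambda\sqrt{M\,I_n(P)}+1/n.$$

### 5.2 Distribution Estimation

**Theorem 5.2 (Dimension-Free Oracle Inequality).** With the entropy loss, for every $P$,

$$\mathbb E\,\mathrm{TV}(P,P_{\hat f})\le\sqrt{I_n(P)}+2/n.$$

There is also a KL guarantee for an ensemble. Draw $j$ uniformly from $\{0,\dots,n\}$, draw $g\in\mathcal F_0$ with probability proportional to $\exp(-\Delta_0(g)-\sum_{l\le j}\ell_{\rm ent}(Y_l;g))$, and sample from $P_g$. The resulting law $\bar P$ satisfies $\mathbb E\,\mathrm{KL}(P\|\bar P)\le2I_n(P)+2/n$.

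Our main result specializes these bounds to Transformers.

**Theorem 5.3 (Distribution Estimation with Transformers).** Let $P$, $\mu$ and $\kappa$ be arbitrary, and let $\hat f$ minimize the empirical loss with no penalty.

(a) Over $\mathcal T(\min\{n,M^d\},d,\log(M^d/\xi))$ with no hidden variables, either loss gives

$$\mathbb E\,\mathrm{TV}(P,P_{\hat f})\le\sum_y\min\Big\{P(y),\frac12\sqrt{\frac{P(y)}n}\Big\}+\frac1n\le\frac12\sqrt{\frac{M^d}n}+\frac1n.$$

(b) Over $\mathcal T(k,r,B,\mathcal Z)$, put
$$\mathcal E=\inf_{Q\in\mathcal G(k,r,B,\mathcal Z)}\mathrm{KL}(P\|Q)+\frac{(kr+dM)L}n.$$
Then

$$\mathbb E\,\mathrm{TV}(P,P_{\hat f})\lesssim\begin{cases}\sqrt{\mathcal E}&\text{for the entropy loss},\\ d\bar\lambda\sqrt{M\mathcal E}&\text{for the squared loss},\end{cases}$$

and the ensemble satisfies $\mathbb E\,\mathrm{KL}(P\|\bar P)\lesssim\mathcal E$.

(c) Over $\mathcal U(K,\tau,b)$, the conclusions of (b) hold with $\mathcal E=\inf_{Q\in\mathcal C(K,\tau,b)}\mathrm{KL}(P\|Q)+K/n$.

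**Corollary 5.1 (Examples).** Fix $r$. On each family below, the entropy loss gives $\mathbb E\,\mathrm{TV}\le C_r\sqrt{pL'/n}$, where $L'$ is the logarithm of the product of $n,d,M,\bar\lambda$ and the family's size parameters. All graphs are unknown. Zero probabilities are allowed in items 2–4.

1. Markov random fields with $m$ factors of order $r$ and log-potentials bounded by $B$: $p=mM^r+dM$.
2. Bayesian networks with in-degree less than $r$: $p=dM^r$.
3. Mixtures of $R$ hidden Markov trees on $[d]$ with $J$ states, each component having its own tree and position-dependent kernels: $p=RdJ(J+M)$.
4. Time-homogeneous hidden Markov models with $J$ states: $p=J(J+M)$.

In items 3 and 4, networks of size polynomial in $d,M,J,R,L'$ suffice.

*Proof of Theorems 5.1–5.3 and Corollary 5.1.* See Appendix E. ∎

**Remark 5.1 (Adaptation).** The sizes need not be known. Take the union of the classes $\mathcal T$ over integers $k,r,B$ and spaces $\mathcal Z$ with at most $kr$ factors. This loses nothing, since unused hidden variables can be deleted. A prefix code for the index has length $O(krL)$. Adding this length to $\Delta$, the single estimator (5.1) attains (b) for all these classes at once.

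### 5.3 Lower Bounds

**Theorem 5.4 (Minimax Lower Bounds).** Let $M$ be even and $r\le d$. Every estimator has worst-case expected total variation error at least $c\min\{1,\sqrt{p/n}\}$ on each of the following families:

1. all laws on $[M]^d$, with $p=M^d$;
2. Markov random fields on any $m\ge1$ given distinct $r$-subsets of $[d]$ with $B=1$, a subset of $\mathcal G(mM^r,r,1)$, with $p=mM^r$;
3. Bayesian networks with in-degree less than $r$, with $p=dM^r$;
4. mixtures of hidden Markov trees with $d\ge3$ and $J,R\le M$, with $p=RdJ(J+M)$.

The constant $c>0$ is absolute in items 1 and 4 and depends only on $r$ otherwise.

**Theorem 5.5 (A Barrier for the Squared Loss).** Take the mask source, any schedule, $d\ge2$ and even $M$. There are product laws $P,Q$ of full support such that minimizing the empirical squared loss over $\{f^P,f^Q\}$ gives

$$\mathbb E\,\mathrm{TV}(P,P_{\hat f})\ge\tfrac1{400}\min\{1,\sqrt{dM/n}\}.$$

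On the same class, with the same sampler, the entropy loss gives at most $\sqrt{2\log2/n}+2/n$.

*Proof of Theorems 5.4 and 5.5.* See Appendix F. ∎

## 6 Discussion and Conclusion

Our results answer the question of Su et al. on vocabulary size. DFM needs no power of $M$ or $d$ beyond those in the parameter count of the target family. The squared loss does carry a worst-case factor $\sqrt M$, which Theorem 5.1 attains up to logarithms and Theorem 5.5 shows to be necessary. The entropy loss removes it.

Several limitations remain. Like Su et al., we study exact minimizers of a loss integrated over time and noise, and we do not analyze optimization. The network of Theorem 4.1 is exponentially long. That of Theorem 4.2 is small but has hand-built frozen layers. Theorem 5.5 concerns a two-element class, so it limits general oracle inequalities and not each particular architecture. It also leaves the power of $d$ for the squared loss between $1/2$ and $1$.

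**Related Work: Statistical Rates for Discrete Generative Models.** Wan et al. (2025) analyze DFM with the entropy divergence under Hölder assumptions. Cho and Wu (2026) study minimax score estimation without structure. Blunda et al. (2026) and Yoon and Chakraborty (2026) obtain optimal rates under small support or effective support. Theorem 5.3(a) is a counterpart of these results for Transformers and the squared loss, and it works by reproducing the empirical law. Parts (b) and (c) are the main advance, since they apply when the sample covers almost none of the mass of $P$. The closest results are those of Wu and Cai (2026) and Kumar and Deb (2026). Both bound KL for a single trained network and analyze discretized samplers. Our KL bound uses an ensemble, and our sampler is exact.

# Appendix

## A Related Work

**Variational Bounds.** Likelihood bounds for discrete diffusions and flows appear in Campbell et al. (2022), Lou et al. (2024) and Shaul et al. (2025). Jeon et al. (2025) prove tightness at the true score.

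**Oracle Inequalities.** Lemma E.1 is the argument of Barron and Cover (1991), in the form of Zhang (2006). The ensemble is a progressive mixture (Yang and Barron, 1999). Foster et al. (2024) show that log loss likewise removes the horizon from imitation learning bounds. Our minimax lower bound extends the approach of Devroye et al. (2020) for Ising models.

**Networks as Inference Algorithms.** Attention is read as a Gibbs average by Ramsauer et al. (2021). Kumar and Deb (2026) store each potential once and reuse it throughout a score network. Shaw et al. (2025) place a program in the trainable inputs of a Transformer, which is the idea behind Theorem 4.2.

## B Supplementary Background: Transformer Layers

Tokens are the columns of $Z\in\mathbb R^{d_0\times N}$. The two layers are

$$F^{\rm FF}(Z)=Z+W_2\,\mathrm{ReLU}(W_1Z+b_1\mathbf 1^\top)+b_2\mathbf 1^\top,$$
$$F^{\rm SA}(Z)=Z+W_OW_VZ\,\mathrm{Softmax}\big((W_KZ)^\top W_QZ\big),$$

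with column-wise softmax and attention matrices in $\mathbb R^{d_0\times d_0}$.

**Lemma B.1 (Covering Number).** The class $\mathcal T(k,r,B,\mathcal Z)$ has a constant complexity $\Delta\lesssim(kr+dM)L$.

*Proof.* Let $H=\max\{S,d_0,B,r,b\}$, and let $C$ denote absolute constants. Inputs and parameters are bounded by $H$. Each attention score, and each entry of $W_OW_VF^{\rm FF}(Z)$, results from a fixed number of stages. Each stage is a ReLU, a product of two numbers, or a sum of at most $H+2$ terms. These quantities are therefore bounded by $H^C$ and are $H^C$-Lipschitz in the parameters for the sup norm.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ in every dimension, and attention takes a convex combination. Hence $O$ is $H^C$-Lipschitz in the parameters, whatever the number of tokens.

Round the nonzero parameters toward zero on a grid of spacing $\xi\varepsilon/(2H^C)$. Each unnormalized entry in (2.1) is at least $\varepsilon$, so it changes by a factor in $[e^{-\xi/2},e^{\xi/2}]$. The model changes by a factor in $[e^{-\xi},e^\xi]$, so the rounded model is a representative. There are at most $8H^2$ parameters, of which at most $S$ are nonzero. The logarithm of the number of rounded models is thus $\lesssim S\log(H/(\xi\varepsilon))\lesssim(kr+dM)L$. ∎

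## C Proof of Theorem 3.1

### C.1 Preliminaries

Set $\Gamma=d\bar\lambda^2$ and $\eta=2\xi\Gamma$. Since $\bar\lambda\ge\int_{t_0}^T\lambda_t\,dt=\log\frac{1-\delta}\delta>4$, we have

$$\max\{d\delta,\ d\delta\log M\}\le\frac1{8n^3},\qquad2\xi\le\eta\le dM\eta\le\frac1{64n^4}.\tag{C.1}$$

Coupling the coordinates gives $\mathrm{TV}(Q_{t_0},\nu)\le d\delta$ and $\mathrm{TV}(Q_T,Q)\le d\delta$ for every $Q$.

**Lemma C.1 (Generating Velocities).** For either velocity, $v_t(\cdot,\cdot|z)$ generates $q_t(\cdot|z)$, and $u^{f^Q}$ generates $Q_t$. The exit rate of each coordinate is at most $V_t=\dot\kappa_t/(\kappa_t(1-\kappa_t))$, and $\int_{t_0}^TV_t\,dt=2\log\frac{1-\delta}{\delta}\le2\bar\lambda$.

*Proof.* For the standard velocity, the only flows are $\dot\kappa_t\mu(c)$ from each $c\ne z$ to $z$. For the reversal velocity, the flow from $c$ to $a$ is $(\dot\kappa_t/\kappa_t)\mu(c)q_t(a|z)$. In both cases the net flow into $a$ is $\dot\kappa_t(\mathbf 1\{a=z\}-\mu(a))=\partial_tq_t(a|z)$. Independent coordinates therefore generate $q_t(\cdot|y)$. Averaging their forward equation over $y\sim Q$ gives the forward equation of $u^{f^Q}$. The rate bound follows from $\lambda_t\le V_t$ and $q_t(c|z)\ge(1-\kappa_t)\mu(c)$. ∎

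**Lemma C.2 (Contraction).** If laws $p_t,p_t'$ solve $\dot p=Up$ and $\dot p'=U'p'$ for rate matrices $U,U'$, then

$$\|p_T-p'_T\|_1\le\|p_{t_0}-p'_{t_0}\|_1+\int_{t_0}^T\mathbb E_{X\sim p_t}\|(U_t-U'_t)(\cdot,X)\|_1\,dt.$$

*Proof.* Apply variation of constants to $\partial_t(p-p')=U'(p-p')+(U-U')p$. The propagator of $U'$ is a stochastic matrix, so it does not increase the $\ell_1$ norm. ∎

**Lemma C.3 (Perturbation).** If $f\succeq g$, then $\ell(y;f)\le\ell(y;g)+\eta$ for both losses, and $\mathrm{TV}(P_f,P_g)\le\eta$.

*Proof.* Write $f=(1-\xi)g+\xi g'$, where $g'$ is a model. Convexity gives $\|e_a-f^i\|_2^2\le\|e_a-g^i\|_2^2+2\xi$, which handles $\ell_2$.

Rates are linear in the model. Hence

$$D(v,u^f)-D(v,u^g)\le v\log\tfrac1{1-\xi}+\xi u^{g'}\le2\xi v+\xi u^{g'}.$$

Summing and integrating gives at most $3\xi d\int V_t\,dt\le6\xi d\bar\lambda\le\eta$. Finally, the columns of the two rate matrices differ by at most $4\xi dV_t$ in $\ell_1$. Lemma C.2 gives $\mathrm{TV}(P_f,P_g)\le4\xi d\bar\lambda\le\eta$. ∎

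### C.2 Main Proof of Theorem 3.1

**Part (i).** The columns of the rate matrices of $f$ and $f^P$ differ by at most $\lambda_t\sum_i\|f^i-f^{P,i}\|_1$ in $\ell_1$. Lemma C.2 and Cauchy–Schwarz give $\|P_T-P_f\|_1\le2d\delta+\sqrt{dM\mathcal R_P(f)}$. Halve this and add $\mathrm{TV}(P,P_T)\le d\delta$.

**Part (ii).** Let $\pi_t=q_t(\cdot|y)$, with rates $v(x',x)$. Its support $\Omega=\prod_i(\{y^i\}\cup\operatorname{supp}\mu)$ does not depend on $t$, and $v$ never leaves $\Omega$. Let $s_t>0$ evolve under the rates $w$ of a model. These rates never enter $\Omega$ from outside, because a state outside $\Omega$ has an inactive coordinate that differs from $y$.

Put $\rho=\pi_t/s_t$ and $\zeta=\rho(x')/\rho(x)$. The forward equations give

$$\frac d{dt}\mathrm{KL}(\pi_t\|s_t)=\sum_{x\in\Omega}\big[\dot\pi_t\log\rho-\rho\,\dot s_t\big](x)=\sum_{x\in\Omega}\pi_t(x)\sum_{x'\ne x}\big[v\log\zeta-w(\zeta-1)\big],$$

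with $0\log0=0$. The last bracket is at most $D(v,w)$, with equality if $v=\zeta w$.

For the first inequality, take $w=u^f$ and $s_{t_0}=\nu$, and integrate. Joint convexity gives $\mathrm{KL}(\pi_{t_0}\|\nu)\le d\delta\log M$.

For the second, take $s_t=Q_t$ and $w=u^{f^Q}$. If $x'$ differs from $x\in\Omega$ only in coordinate $i$, Bayes' rule gives

$$v=\frac{\dot\kappa_t}{\kappa_t}\mu(x^i)\frac{\pi_t(x')}{\pi_t(x)},\qquad w=\frac{\dot\kappa_t}{\kappa_t}\mu(x^i)\frac{Q_t(x')}{Q_t(x)}.$$

Thus $v=\zeta w$, and $\ell_{\rm ent}(y;f^Q)=\mathrm{KL}(\pi_T\|Q_T)-\mathrm{KL}(\pi_{t_0}\|Q_{t_0})$. ∎

## D Proofs of Theorems 4.1 and 4.2

### D.1 Auxiliary Lemma

**Lemma D.1 (From Tilted Means to Posteriors).** Suppose that $\min Q\ge3e^{-b}/\varepsilon$ and $\|O-G^Q(\phi)\|_\infty\le2\varepsilon/3$ for all $(x,t)$. Then the model (2.1) satisfies $f\succeq f^Q$.

*Proof.* As a function of $y$, the likelihood $q_t(x|y)$ is proportional to

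$$\omega(y)=\prod_{i:\,x^i\notin\{0,y^i\}}e^{-\beta_t(x^i)}.$$

Replacing $\beta_t$ by $\min\{\beta_t,b\}$ gives $\omega_b(y)\propto e^{\langle\phi,o(y)\rangle}$. If the two products differ, then $\omega_b(y)\le e^{-b}$. So $0\le\omega_b-\omega\le e^{-b}$.

Some $y$ has $\omega(y)=1$, so $\sum_yQ(y)\omega(y)\ge\min Q$. The normalizations of $Q\omega$ and $Q\omega_b$ are therefore within $e^{-b}/\min Q\le\varepsilon/3$ in total variation. Hence $|O_{i,a}-f^{Q,i}_a|\le\varepsilon$. In (2.1), each unnormalized entry is at least $f^{Q,i}_a$, and their sum is at most $1+2M\varepsilon=1+\xi$. ∎

### D.2 Main Proof of Theorem 4.1

**Step 1: Energies.** A pattern on $r'\le r$ coordinates equals $\mathrm{ReLU}(s-r'+1)$, where $s$ is the sum of the corresponding one-hot digits. So the feed-forward layer can write $E(y,z)=\sum_j\theta_j\psi_j(y,z)$ into the first zero entry of the token at position $(y,z)$. This uses at most $k(r+2)$ nonzero parameters.

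**Step 2: Attention.** Use the key $(E(y,z),o(y))$, the query $(1,\phi)$ and the value $o(y)$, written into the last $dM$ entries. The four matrices are coordinate selections with $4dM+2$ nonzero entries in total. The attention weights are proportional to $e^{E(y,z)+\langle\phi,o(y)\rangle}$. Summing over $z$ shows that $O=G^Q(\phi)$ exactly.

**Step 3: Clipping.** Since $|E|\le kB$, we have $\min Q\ge M^{-d}e^{-2kB}=3e^{-b}/\varepsilon$. Lemma D.1 applies. ∎

### D.3 Main Proof of Theorem 4.2

A fixed Turing machine running for $\tau$ steps on inputs of a given length is simulated by a Boolean circuit of size polynomial in $\tau$ and that length (Arora and Barak, 2009, proof of Theorem 6.6). Apply this to the universal machine, with the program padded to $K+1$ bits, and use NAND gates.

Take one token holding the input digits, the program bits, and a zero entry for each gate and output. Set all attention weights to zero. Since $\mathrm{NAND}(u,v)=1-\mathrm{ReLU}(u+v-1)$ on bits, one feed-forward layer evaluates each gate. A last layer converts the output digits into $O$.

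Rounding moves each $\langle\phi,o(y)\rangle$ down by at most $\varepsilon/6$. It therefore changes $G^Q$ by at most $e^{\varepsilon/6}-1\le\varepsilon/3$. With the program for $Q$, Lemma D.1 applies. ∎

## E Proofs of the Estimation Bounds

### E.1 Auxiliary Lemmas

**Lemma E.1 (Exponential Inequality).** For real functions $F(\cdot;g)$, $g\in\mathcal F_0$, let $A(g)=-\log\mathbb E\,e^{-F(Y;g)}$. Every data-dependent $\tilde g\in\mathcal F_0$ satisfies

$$\mathbb E\,A(\tilde g)\le\mathbb E\Big[\frac1n\sum_jF(Y_j;\tilde g)+\frac{\Delta_0(\tilde g)}n\Big].$$

*Proof.* By independence, $\mathbb E\sum_g\exp(nA(g)-\sum_jF(Y_j;g)-\Delta_0(g))\le1$. Keep the term $g=\tilde g$ and apply Jensen's inequality. ∎

**Lemma E.2 (Loss of a Comparator).** Let $a(y)=\mathrm{KL}(q_T(\cdot|y)\|P_T)$ for $y\in\operatorname{supp}P$. For $Q$ of full support,

$$\mathcal R_P(f^Q)\le\Gamma\,\mathrm{KL}(P\|Q),\qquad\mathbb E[\ell_{\rm ent}(Y;f^Q)-a(Y)]\le\mathrm{KL}(P\|Q).$$

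*Proof.* Probability vectors satisfy $\|p-q\|_2^2\le\frac12\|p-q\|_1^2\le\mathrm{KL}(p\|q)$. The joint laws of $(Y,X)$ under $P$ and $Q$ have divergence $\mathrm{KL}(P\|Q)$. By the chain rule, this bounds the mean divergence between the two posteriors of $Y^i$. Summing over $i$ and integrating proves the first claim.

For any positive law $s$,

$$\mathbb E[\mathrm{KL}(q_T(\cdot|Y)\|s)-a(Y)]=\mathrm{KL}(P_T\|s).\tag{E.1}$$

Take $s=Q_T$, then use Theorem 3.1(ii) and data processing. ∎

For the next two proofs, fix $Q$ of full support and $f\in\mathcal F$ with $f\succeq f^Q$. Put $I=\mathrm{KL}(P\|Q)+2\Delta(f)/n$, and let $\tilde g$ be the representative of $\hat f$. Two uses of Lemma C.3, together with (5.1), give

$$\mathbb E\Big[\frac1n\sum_j\ell(Y_j;\tilde g)+\frac{2\gamma\Delta_0(\tilde g)}n\Big]\le\mathbb E\,\ell(Y;f^Q)+\frac{2\gamma\Delta(f)}n+2\eta.\tag{E.2}$$

It suffices to prove the bounds with $I$ in place of $I_n(P)$.

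### E.2 Main Proof of Theorem 5.1

Let $p,q$ be probability vectors, $h=q-p$ and $Z\sim p$. Put

$$W=\|e_Z-q\|_2^2-\|e_Z-p\|_2^2=\|h\|_2^2-2\langle e_Z-p,h\rangle.$$

Its mean is $\|h\|_2^2$, and its range has length at most $2\sqrt2\|h\|_2$. Hoeffding's lemma gives, for $0\le s\le1/2$,

$$\mathbb E\,e^{-sW}\le e^{-s\|h\|_2^2/2}\le1-s\|h\|_2^2/4.\tag{E.3}$$

Take $F(y;g)=[\ell_2(y;g)-\ell_2(y;f^P)]/(2\Gamma)$. Draw $t$ uniformly from $[0,1]$, $i$ uniformly from $[d]$, and $X\sim q_t(\cdot|Y)$. Set $s=\lambda_t^2/(2\bar\lambda^2)$ if $t\in[t_0,T]$ and $i$ is active, and $s=0$ otherwise. Then $F(Y;g)=\mathbb E[sW\mid Y]$, with $Z=Y^i$, $p=f^{P,i}(X,t)$ and $q=g^i(X,t)$.

Apply Jensen's inequality, and then (E.3) conditionally on $(t,i,X)$. This gives $\mathbb E\,e^{-F}\le1-\mathcal R_P(g)/(8\Gamma)$, so $A(g)\ge\mathcal R_P(g)/(8\Gamma)$.

Lemmas E.1 and E.2 with (E.2) yield $\mathbb E\,\mathcal R_P(\tilde g)\le4\Gamma I+8\eta$. By Lemma C.3, $\mathbb E\,\mathcal R_P(\hat f)\le4\Gamma I+9\eta$. Both claims follow from (C.1) and Theorem 3.1(i). ∎

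### E.3 Main Proof of Theorem 5.2

**Step 1: The Exponential Moment.** Take $F(y;g)=\frac12[\ell_{\rm ent}(y;g)+d\delta\log M-a(y)]$. By Theorem 3.1(ii),

$$F(y;g)\ge\tfrac12\,\mathbb E_{X\sim q_T(\cdot|y)}\log\frac{P_T(X)}{P_g(X)}.$$

Jensen's inequality and averaging over $y\sim P$ give

$$\mathbb E\,e^{-F(Y;g)}\le\sum_x\sqrt{P_T(x)P_g(x)}=:\alpha.$$

Le Cam's inequality then gives $\mathrm{TV}(P_T,P_g)^2\le1-\alpha^2\le-2\log\alpha\le2A(g)$.

**Step 2: Total Variation.** By Lemmas E.1 and E.2, (E.2) and (C.1),

$$\mathbb E\,\mathrm{TV}(P_T,P_{\tilde g})^2\le I+2\eta+d\delta\log M\le I+n^{-2}.$$

Therefore $\mathbb E\,\mathrm{TV}(P,P_{\hat f})\le\sqrt I+1/n+d\delta+\eta\le\sqrt I+2/n$.

**Step 3: The Ensemble.** Add an independent sample $Y_{n+1}$, and let

$$W_j=\sum_g\exp\Big(-\Delta_0(g)-\sum_{l\le j}\ell_{\rm ent}(Y_l;g)\Big).$$

Let $\bar P_j$ be the mixture at stage $j$. Convexity of log-sum-exp and Theorem 3.1(ii) give

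$$\mathrm{KL}(q_T(\cdot|Y_{j+1})\|\bar P_j)\le d\delta\log M+\log(W_j/W_{j+1}).$$

Sum over $j=0,\dots,n$. We have $W_0\le1$. Keeping only the representative of $f$ gives

$$-\log W_{n+1}\le\Delta(f)+\sum_{l\le n+1}[\ell_{\rm ent}(Y_l;f^Q)+2\eta].$$

Since $Y_{j+1}$ is independent of $\bar P_j$, identity (E.1), Lemma E.2 and convexity yield $\mathbb E\,\mathrm{KL}(P_T\|\bar P)\le I+n^{-2}$.

Finally, $P_T=(1-u)P+uP'$ for a law $P'$ and $u=1-(1-\delta)^d\le d\delta$. Hence $\mathrm{KL}(P_T\|\bar P)\ge(1-u)\mathrm{KL}(P\|\bar P)-h(u)$, where the binary entropy satisfies $h(u)\le2\sqrt u\le1/(2n)$. Rearranging proves the KL bound. ∎

### E.4 Main Proof of Theorem 5.3

Part (b) follows from Theorems 4.1, 5.1 and 5.2 with Lemma B.1. Part (c) follows in the same way from Theorem 4.2, with $\Delta=(K+1)\log2$. Minimizers exist by compactness or finiteness.

For (a), let $P^{(n)}$ be the empirical law and $Q=(1-\xi)P^{(n)}+\xi\,\mathrm{Unif}$. Give each observed $y$ a pattern of order $d$ with coefficient

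$$\log\big(1+(1-\xi)P^{(n)}(y)M^d/\xi\big)\le\log(M^d/\xi).$$

This represents $Q$, so the class contains some $f\succeq f^Q$. Also $\mathrm{KL}(P^{(n)}\|Q)\le2\xi$.

The empirical loss is the population loss under $P^{(n)}$, so we apply Lemmas C.3 and E.2 to that law. For the squared loss, they give $\mathcal R_{P^{(n)}}(\hat f)\le2\eta$. For the entropy loss, together with Theorem 3.1(ii) and (E.1), they give

$$\mathrm{KL}(P^{(n)}_T\|P_{\hat f})\le2\xi+\eta+d\delta\log M\le n^{-2}.$$

By Theorem 3.1(i) or Pinsker's inequality, $\mathrm{TV}(P^{(n)},P_{\hat f})\le1/n$ in both cases. Conclude with $\mathbb E|P^{(n)}(y)-P(y)|\le\min\{2P(y),\sqrt{P(y)/n}\}$ and Cauchy–Schwarz. ∎

### E.5 Proof of Corollary 5.1

Item 1 is Theorem 5.3(b), with one pattern per table entry.

In items 2–4, the joint law of observed and hidden variables is a product of at most $2d+1$ conditional probabilities. Let $u=1/(2n(2d+1))$, and let $A$ be the largest alphabet size. In each row of each table, multiply the entries by $1-u$. Round them up to positive multiples of a power of two in $[u/(2A),u/A]$, and add the missing mass to one entry.

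The new law $Q$ satisfies $Q\ge(1-u)^{2d+1}P$, so $\mathrm{KL}(P\|Q)\le1/n$. Its table entries have $O(L')$ digits and logarithms of size $O(L')$. One pattern per entry gives item 2 from Theorem 5.3(b). It also gives item 3, with patterns of order $3$ that include the component label.

For items 3 and 4 with polynomial-size networks, the tables, parent pointers and sizes fit in $K=O(pL')$ bits. Every emission probability is at least $u/(2A)$, so $b=O(dL')$ suffices. The program approximates each $e^{\phi_{i,a}}$ by a dyadic rational with relative error at most $\varepsilon/(24d)$. It then runs sum-product on each tree in exact arithmetic, sums over components, and divides. This computes $G^Q$ to accuracy $\varepsilon/3$ in polynomial time. Apply Theorem 5.3(c). ∎

## F Proofs of the Lower Bounds

### F.1 Auxiliary Lemma

**Lemma F.1 (Random Sign Potentials).** Let $U$ be a law under which $y$ determines a variable $C$ and independent uniform signs $\chi_i$, independent of $C$. Fix $m$ distinct nonempty sets $I$ of sign indices, each of size at most $r$. For each $I$, let $c_I(C)$ be uniform on a set of size $A$. For sign tables $\sigma\in\{\pm1\}^{mA}$, define

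$$H_\sigma(y)=\frac\alpha{\sqrt m}\sum_I\sigma_I(c_I)\prod_{i\in I}\chi_i,\qquad Q_\sigma\propto Ue^{H_\sigma}.$$

For a suitable $\alpha\le1$, the minimax risk over $\{Q_\sigma\}$ is at least $c_r\min\{1,\sqrt{mA/n}\}$.

*Proof.* All norms are taken under $U$. Each $H_\sigma$ has mean zero, and $\|H_\sigma\|_2=\alpha$.

**Step 1: Linearization.** For fixed $y$ and uniform $\sigma$, the variable $H_\sigma(y)$ is sub-Gaussian with variance proxy $\alpha^2$. Since $0\le e^h-1-h\le h^2e^{|h|}$, we get $\mathbb E_\sigma\|e^{H_\sigma}-1-H_\sigma\|_2^2\lesssim\alpha^4$. By Markov's inequality, at least half of all $\sigma$ satisfy $\|e^{H_\sigma}-1-H_\sigma\|_2\le C_1\alpha^2$ for an absolute constant $C_1$. Call them good. Their normalizing constants lie in $[1,1+C_1\alpha^2]$. Thus

$$\|Q_\sigma/U-1-H_\sigma\|_2\le3C_1\alpha^2,\qquad\mathrm{KL}(Q_\sigma\|U)\le\|Q_\sigma/U-1\|_2^2\lesssim\alpha^2.$$

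**Step 2: Separation.** A polynomial $g$ of degree at most $r$ in uniform signs satisfies $\|g\|_2\le e^r\|g\|_1$ (O'Donnell, 2014, Theorem 9.22). Let $\rho(C)$ be the fraction of sets $I$ with $\sigma_I(c_I)\ne\sigma'_I(c_I)$. Conditioning on $C$ gives

$$\|H_\sigma-H_{\sigma'}\|_1\ge2e^{-r}\alpha\,\mathbb E\sqrt{\rho(C)}\ge2e^{-r}\alpha\,\mathbb E\rho(C).$$

Here $\mathbb E\rho(C)$ is the normalized Hamming distance between $\sigma$ and $\sigma'$. If it is at least $1/4$ and both tables are good, then

$$\mathrm{TV}(Q_\sigma,Q_{\sigma'})\ge e^{-r}\alpha/4-3C_1\alpha^2\ge e^{-r}\alpha/8,$$

provided $\alpha\le e^{-r}/(24C_1)$.

**Step 3: Testing.** Take $\alpha=c'_r\min\{1,\sqrt{mA/n}\}$ with $c'_r$ small. By Hoeffding's inequality, a Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-mA/8}$ of all tables. Greedy selection gives at least $\frac12e^{mA/8}$ good tables at mutual distance at least $1/4$. If $mA\ge64$, Fano's inequality with reference law $U^{\otimes n}$ bounds the testing error below by $1/2$.

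If $mA<64$, then $|H_\sigma|\le8\alpha$, so all tables are good once $C_1$ is large enough. Pinsker's inequality through $U^{\otimes n}$ gives $\mathrm{TV}(Q_\sigma^{\otimes n},Q_{-\sigma}^{\otimes n})\le1/2$, and Le Cam's two-point bound applies. In both cases Step 2 gives the claim. ∎

### F.2 Main Proof of Theorem 5.4

Write $c^i=\lceil y^i/2\rceil$ and $\chi_i=(-1)^{y^i}$. We apply Lemma F.1, with $U$ uniform in items 1–3.

1. Take the single set $I=\{d\}$ and $c_I=(y^1,\dots,y^{d-1},c^d)$, so $A=M^d/2$.
2. Take the given subsets $I$ and $c_I=(c^i)_{i\in I}$, so $A=(M/2)^r$. Each summand of $H_\sigma$ is a potential on $I$ bounded by $1$.
3. Take $I=\{i\}$ for $r\le i\le d$ and $c_I=(c^{i-r+1},\dots,c^i)$. Each factor averages to $\cosh(\alpha/\sqrt m)$ over $y^i$, so $Q_\sigma$ is a Markov chain of order $r-1$. Here $mA\ge(d/r)(M/2)^r$.
4. Let $m=\lfloor(d-1)/2\rfloor$. Under $U$, let $y^1$, $y^{2j}$ and $y^{2j+1}$, for $j\le m$, be independent and uniform on $[R]$, $[J]$ and $[M]$ respectively. Any remaining token is constant. Take $I=\{2j+1\}$ and $c_I=(y^1,y^{2j},c^{2j+1})$, so $A=RJM/2$. Given $y^1$, the law $Q_\sigma$ is a hidden Markov chain: the state at $2j$ is drawn afresh, emitted as $y^{2j}$, and copied to position $2j+1$. Finally, $mA\gtrsim RdJ(J+M)$ because $J\le M$. ∎

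### F.3 Main Proof of Theorem 5.5

Let $s=1/(4\sqrt n)$ and $\alpha=\min\{1,\sqrt{dM/(64n)}\}$. On coordinate $1$, let $P$ and $Q$ give tokens $1,2$ the masses $(\frac12,\frac12)$ and $(\frac12+s,\frac12-s)$. On each other coordinate, let $P$ be uniform on the first half of the vocabulary. Let $Q$ move a fraction $\alpha/d$ of that mass uniformly to the second half. Then

$$\mathrm{TV}(P,Q)\ge1-(1-\alpha/d)^{d-1}\ge\alpha/3.$$

For a product law, the posterior at a masked coordinate is its marginal. So $\ell_2(y;f^Q)=c_\kappa\sum_i\|e_{y^i}-Q^i\|_2^2$ with $c_\kappa=\int_{t_0}^T\lambda_t^2(1-\kappa_t)\,dt$, and likewise for $P$. Let $\bar\chi$ be the sample mean of $\mathbf 1\{Y^1=1\}-\mathbf 1\{Y^1=2\}$. The empirical loss of $f^Q$ minus that of $f^P$ equals

$$c_\kappa\Big[2s^2-2s\bar\chi+(d-1)\frac{4\alpha^2}{d^2M}\Big].$$

The Paley–Zygmund inequality for $n\bar\chi^2$ and symmetry give $\Pr(\bar\chi\ge1/(2\sqrt n))\ge3/32$. On that event the bracket is at most $\frac1{8n}-\frac1{4n}+\frac1{16n}<0$, so $\hat f=f^Q$.

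Theorem 3.1(i) gives $\mathrm{TV}(Q,P_{f^Q})\le2d\delta\le\alpha/12$. Therefore

$$\mathbb E\,\mathrm{TV}(P,P_{\hat f})\ge\frac3{32}\cdot\frac\alpha4\ge\frac3{1024}\min\{1,\sqrt{dM/n}\}.$$

To obtain full support, mix every marginal with a small uniform component. There are finitely many possible samples and the loss comparison is strict, so the bound persists with constant $1/400$ by continuity. The entropy claim is Theorem 5.2 with $\Delta=\log2$. ∎
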